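# Blind decoding of slowly drifting Gaussian channels with ISI: a two-thirds law and its exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The taps of a real Gaussian ISI channel, of fixed length and known noise variance, move in a known compact set along an unknown path of root-mean-square speed at most $\varepsilon$. We prove that this costs at most $O(\varepsilon^{2/3})$ in capacity. If the set has a single nondegenerate worst channel, at a smooth boundary point, the loss is $\frac32(\Psi\varepsilon)^{2/3}+o(\varepsilon^{2/3})$ with an explicit constant $\Psi\ge0$. For a direct path with drifting echoes, $\Psi$ is positive and elementary, and i.i.d. Gaussian codebooks lose strictly more.

## I. Introduction

We study the channel

$$y_t=\sum_{j=0}^{l}h_{t,j}\,x_{t-j}+z_t,\qquad t=1,\dots,n, \tag{1}$$

where the $z_t$ are independent standard Gaussian variables, $x_t=0$ for $t\le0$, and the input has power $P>0$. The memory $l\ge1$ is fixed. The vector $h_t$ of intersymbol interference (ISI) coefficients stays in a compact set $\mathcal F\subset\mathbb R^{l+1}$. It has no probability law, and all that is known about its motion is

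$$\sum_{t<n}|h_{t+1}-h_t|^2\le n\varepsilon^2 .$$

Farkas [1] argues for blind decoding on the ground that a channel changes slowly, so the cost of learning it cannot be spread over an arbitrarily long block. His capacity statement nevertheless keeps the channel fixed. The question behind that argument remains: what does it cost to keep learning a channel that keeps moving?

Let $C(\mathcal F,\varepsilon)$ be the capacity of (1), and let $C_0$ be the compound capacity for constant taps. We show that $0\le C_0-C(\mathcal F,\varepsilon)=O(\varepsilon^{2/3})$ for every compact $\mathcal F$. The main result is

$$C(\mathcal F,\varepsilon)=C_0-\tfrac32(\Psi\varepsilon)^{2/3}+o(\varepsilon^{2/3}),\qquad\varepsilon\to0, \tag{2}$$

for every set with a single nondegenerate worst channel at a smooth boundary point (Definition 2). The converse holds for all codes and decoders.

The constant involves a second water-filling. Ordinary water-filling fixes the input spectrum. The second fixes how much the short-time spectrum of a codeword should fluctuate at each Doppler frequency. The transmitter suppresses its own fluctuations where the channel already supplies them.

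Compound Gaussian channels go back to Root and Varaiya [2]. Universal decoding for time-invariant ISI is treated in [1], [3], [4] and, recently, by Elkayam and Feder [5]. The closest model to (1) is that of Moshksar [6], who bounds the capacity when the taps vary in intervals with no speed limit. For fading with a known law there are capacity bounds [7] and results on degrees of freedom [8]. We know of no earlier determination of the leading capacity loss for (1).

Several ideas are borrowed. Gaussian least favourable priors on a Sobolev ellipsoid are due to Pinsker [9]. The exponent $2/3$ comes from the balance of metric entropy and approximation error familiar in nonparametric statistics [10]. Signals of fixed energy per coherence block appear in Marzetta and Hochwald [11]. We remove randomisation by Ahlswede's method [12]. No result of [1] is used.

Section II defines $\Psi$. Section III contains the lemmas and the theorems. Section IV evaluates the constant for a direct path with echoes, and Section V discusses the result.

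## II. Definitions

Logarithms are natural. For functions of frequency, $\int$ means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. For $v\in\mathbb R^{l+1}$ put $\hat v(\omega)=\sum_jv_je^{-ij\omega}$. A *spectrum* is an even function $S\ge0$ with $\int S\le P$. Set

$$I(S,h)=\tfrac12\int\ln(1+S|\hat h|^2),\qquad C_0=\sup_S\min_{h\in\mathcal F}I(S,h).$$

For a path $\mathbf h=(h_1,h_2,\dots)$ of any finite length, let $V(\mathbf h)=\sum_t|h_{t+1}-h_t|^2$.

**Definition 1.** A rate $R$ is achievable at speed $\varepsilon$ if there are deterministic codes with at least $e^{nR}$ codewords, each of energy at most $nP$, whose average error probability tends to zero uniformly over all paths in $\mathcal F$ with $V(\mathbf h)\le n\varepsilon^2$. The codes may depend on $\mathcal F$, $P$ and $\varepsilon$. The supremum of these rates is $C(\mathcal F,\varepsilon)$.

For $h^\circ\ne0$ write $H=\hat h^\circ$. Its water-filling spectrum is $S=(\nu-|H|^{-2})_+$, with $\nu$ chosen so that $\int S=P$. Put

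$$s=S|H|^2,\qquad a=\frac{s}{1+s}.$$

The gradient $d$ of $I(S,\cdot)$ at $h^\circ$ satisfies $d\cdot v=\int S\operatorname{Re}(\bar H\hat v)/(1+s)$. It is nonzero, since $d\cdot h^\circ=\int a$. Let $\mathcal V=d^\perp$.

**Definition 2.** $\mathcal F$ is *regular* if it contains some $h^\circ\ne0$ with the following properties.

1. For some $c>0$ and all $h\in\mathcal F$, $\;I(S,h)\ge I(S,h^\circ)+c|h-h^\circ|^2$.
2. Near $h^\circ$, $\mathcal F$ consists of the points $h^\circ+v+z\,d/|d|^2$ with $v\in\mathcal V$ and $z\ge b(v)$. Here $b$ is $C^2$, $b(0)=0$ and $\nabla b(0)=0$.

Then $(S,h^\circ)$ is a saddle point, and $C_0=I(S,h^\circ)$.

Let $\mathcal L$ be the Hilbert space of real, even, square-integrable functions vanishing outside $\{S>0\}$. The function $a$ acts on $\mathcal L$ by multiplication. Define forms $J,M$ on $\mathcal V$ and a map $\Gamma:\mathcal V\to\mathcal L$ by

$$v^TJv=\int S|\hat v|^2,\qquad v^TMv=v^T\nabla^2b(0)v+\int\frac{S|\hat v|^2}{1+s},\qquad \Gamma v=\frac{\sqrt2\,S\operatorname{Re}(\bar H\hat v)}{1+s}.$$

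Here $J$ is the Fisher information about the taps when the input is known, and $\Gamma^*\Gamma$ is the information in the output alone.

**Definition 3.** For a matrix $\Phi\succeq0$ on $\mathcal V$, the operator $A_\Phi=\Gamma\Phi\Gamma^*-a^2$ has at most $l$ positive eigenvalues $\sigma_i$, and no other positive spectrum. Put

$$W(\Phi)=\tfrac12\sum_i\big[\sigma_i-\ln(1+\sigma_i)\big],$$

$$\psi(\theta)=\max_{\Phi\succeq0}\Big\{\tfrac12\ln\det(1+J\Phi)-\tfrac12\operatorname{tr}\big[(M+\theta)\Phi\big]+W(\Phi)\Big\},$$

$$\Psi=\frac1\pi\int_0^\infty\psi(f^2)\,df. \tag{3}$$

The proofs use cyclic blocks of length $N$. A *symbol* is a bounded function $\varphi$ with finitely many discontinuities and $\varphi(-\omega)=\overline{\varphi(\omega)}$. Let $\mathsf C[\varphi]$ be the circulant matrix with eigenvalues $\varphi(2\pi k/N)$. For $e$ continuous on $[0,1]$, let $\mathsf D[e]=\operatorname{diag}(e(t/N))$.

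The cyclic channel is $Y=\mathsf H_{\mathbf h}X+Z$, where $(\mathsf H_{\mathbf h}x)_t=\sum_jh_{t,j}x_{t-j\bmod N}$. Its density is $p_{\mathbf h}(y|x)$. Under the input law $\mu_0=\mathcal N(0,\mathsf S)$, where $\mathsf S=\mathsf C[S]$, its output density is $q_{\mathbf h}$.

For the constant path $h^\circ$ we write $\mathsf H,p_\circ,q_\circ$. The covariance of $q_\circ$ is $\Sigma=\mathsf C[1+s]$. We call $\mu_0p_\circ$ the *reference law* and denote its expectation by $E_0$.

The letter $c_0$ denotes constants depending only on $\mathcal F$, $P$ and $S$. Other constants may also depend on objects fixed before $N\to\infty$.

## III. Lemmas, Theorems

Lemma 1 collects two limit rules. Lemma 2 turns an inequality for one block into a code, and Lemma 3 gives a decoding metric of the right order. Lemma 4 describes $\psi$. Lemmas 5 and 6 reduce small drifts to a Gaussian problem and solve it. Lemmas 7 and 8 are the matching bounds for one block. In Lemmas 4–8, $\mathcal F$ is regular.

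We use three standard facts.

- Relative entropy is jointly lower semicontinuous under weak convergence, and hence so is mutual information.
- The variational inequality $D(Q\|Q')\ge E_Qf-\ln E_{Q'}e^f$ holds.
- (Le Cam [14, Ch. 6].) Suppose $(T_N,dQ_N/dP_N)$ converges in law under $P_N$ to $(T,G)$, with $EG=1$. Then $Q_N$ is contiguous to $P_N$, and under $Q_N$ the law of $T_N$ tends to that of $T$ tilted by $G$.

**Lemma 1.** (a) For a fixed product $\Pi$ of matrices $\mathsf D[e_i]$ and $\mathsf C[\varphi_j]$, in any order,
$$N^{-1}\operatorname{tr}\Pi\to\int_0^1\prod_ie_i\cdot\int\prod_j\varphi_j .$$

(b) Let $G$ be a standard Gaussian vector. Consider finitely many variables $G^TA_iG-\operatorname{tr}A_i+b_i^TG$, depending on $N$, with operator norms $\|A_i\|\to0$. If their covariance matrix converges, they converge jointly to a centred Gaussian vector with the limiting covariance.

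*Proof.* Part (a) is of Kac–Murdock–Szegő type [13]. For trigonometric monomials $\varphi_j$ it follows from uniform continuity of the $e_i$. In general, replace each symbol by a Fejér mean. These are uniformly bounded and approximate the symbol in mean square on the frequency grid, so Cauchy–Schwarz for the trace completes the argument.

For (b), diagonalise the quadratic part of a linear combination. The cumulants of order $k\ge3$ are at most a constant times the variance times $\max_i\|A_i\|^{k-2}$, and so tend to zero. ∎

**Lemma 2.** Suppose $0\notin\mathcal F$, and let $\varepsilon>0$ be below a constant depending on $\mathcal F$. Let $N'\ge N+l$. Let $\mu$ be a law on $\mathbb R^N$ under which $X$, together with a copy of its last $l$ symbols, has mean energy less than $N'P$. Let $r\ge0$ satisfy $E_\mu r(X,y)\le1$ for all $y$.

Suppose that for every path $\mathbf h\in\mathcal F^N$ there is a function $\iota_{\mathbf h}\le\ln r$ which, under $\mu p_{\mathbf h}$, has uniformly bounded variance and mean at least $\alpha-\beta V(\mathbf h)$, where $\beta\ge0$. Then

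$$C(\mathcal F,\varepsilon)\ge(1-\varepsilon)\alpha/N'-\beta\varepsilon^2 .$$

*Proof.* Take $R+2\gamma$ below this bound, with $\gamma>0$. Draw each codeword as $\lfloor(1-\varepsilon)n/N'\rfloor$ independent blocks of law $\mu$. Give each block a cyclic prefix and pad it with zeros to length $N'$. Count a violation of the power limit as an error, and send zero in that case. This has vanishing probability.

The decoder seeks the unique codeword whose sum of $\ln r$ over the blocks exceeds $n(R+\gamma)$. By Chebyshev's inequality, the transmitted word passes with probability tending to one, uniformly in the path. By Markov's inequality, some other word passes with probability $O(e^{-n\gamma})$.

Now draw $n^2$ such codes independently. For a fixed path, their mean error probability exceeds a given positive number with probability at most $e^{-cn^2}$, by Hoeffding's inequality. The admissible paths have a $1/n$-net in the maximum norm with $e^{O(n\ln n)}$ elements. Moving to a net point changes each output law by $O(n^{-1/2})$ in total variation. Hence one collection of $n^2$ codes has vanishing mean error for all admissible paths.

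It remains to send the index of the code, as part of the message, in the first $\varepsilon n$ positions. Divide these into $n_1$ slots of length $l+1$. Choose $n^2$ sets $U_i$ of slots with $|U_i\setminus U_j|\ge n_1/5$ for $i\ne j$; random sets will do. To send $i$, put a pulse $\sqrt P$ at the start of each slot of $U_i$.

Let $\rho=\min_{\mathcal F}|h|$. A pulse delivers energy at least $P\rho^2/4$ unless the taps move by a fixed positive amount within its slot. Only $O(n\varepsilon^2)\le n_1/10$ slots are exceptional. For each $j$, the receiver adds up the received energy outside $U_j$ and subtracts the mean noise energy there. The result has mean zero for $j=i$, and mean at least $n_1P\rho^2/40$ otherwise. By Gaussian tail bounds, its minimiser is $i$ except with exponentially small probability. ∎

**Lemma 3.** Let $S$ be any Lipschitz spectrum, $h^\circ$ any point of $\mathcal F$, and $T\le N$ a positive integer. There is a probability distribution $\pi$ on a countable set of paths with the following property. For every $\mathbf h\in\mathcal F^N$, some $\mathbf g$ satisfies

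$$\max_t|g_t|\le c_0,\qquad\sum_t|g_t-h_t|^2\le c_0\big(N/T+T^2V(\mathbf h)\big),$$

and, under $\mu_0p_{\mathbf h}$,

$$E\ln\frac{\pi(\mathbf g)\,p_{\mathbf g}(Y|X)}{q_{\mathbf g}(Y)}\ge\sum_tI(S,h_t)-c_0\Big(\frac NT+T^2V(\mathbf h)+\sqrt N\max_t|h_t-h^\circ|\Big). \tag{4}$$

*Proof.* Write $V=V(\mathbf h)$ and $A=\mathsf H_{\mathbf h}\mathsf S\mathsf H_{\mathbf h}^T$. We first show that

$$\Big|\tfrac12\ln\det(1+A)-\sum_tI(S,h_t)\Big|\le c_0\big(1+\sqrt{NV}+\sqrt N\,|h_N-h_1|\big). \tag{5}$$

Let $\mathsf H_t$ and $A_t$ be the matrices for the constant path $h_t$. Put $m_t=\max_{i\neq t}|h_i-h_t|/|i-t|$, with distance measured cyclically. The $\ell^2$ Hardy–Littlewood maximal inequality gives $\sum m_t^2\le c_0(V+|h_N-h_1|^2)$.

For $0<\gamma\le1$, let $v$ be column $t$ of $(1+\gamma A_t)^{-1}$. Both $v$ and $v'=\mathsf S\mathsf H_t^Tv$ are columns of circulants with uniformly Lipschitz symbols. Parseval's identity, applied to these symbols and their first differences, gives
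$$\sum_i(1+|i-t|^2)(v_i^2+v_i'^2)\le c_0 .$$
Since
$$(A-A_t)v=(\mathsf H_{\mathbf h}-\mathsf H_t)v'+\mathsf H_{\mathbf h}\mathsf S(\mathsf H_{\mathbf h}-\mathsf H_t)^Tv,$$
we get $\|(A-A_t)v\|\le c_0m_t$. By the resolvent identity, the $(t,t)$ entries of $(1+\gamma A)^{-1}$ and $(1+\gamma A_t)^{-1}$ differ by at most $c_0\gamma m_t$. Insert this in
$$\ln\det(1+A)=\int_0^1\sum_t\big[1-(1+\gamma A)^{-1}_{tt}\big]\frac{d\gamma}\gamma .$$
The term obtained from $A_t$ is a Riemann sum for $2I(S,h_t)$, with error at most $c_0/N$. Cauchy–Schwarz for $\sum m_t$ proves (5).

Now cut the block into intervals of length $T$, the last possibly shorter. Consider paths equal to $h^\circ+k_i/\sqrt T$ on interval $i$, with $k_i\in\mathbb Z^{l+1}$. Give them probability proportional to $\prod_ie^{-|k_i-k_{i-1}|}$, where $k_0=0$.

Obtain $\mathbf g$ by rounding $\mathbf h$ at the start of each interval. Cauchy–Schwarz gives the stated approximation error, and also
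$$-\ln\pi(\mathbf g)\le c_0N/T+\sqrt T\,|h_1-h^\circ|+\sqrt{TNV}.$$
Finally,
$$E\ln\frac{p_{\mathbf g}}{q_{\mathbf g}}=\tfrac12\ln\det(1+A)-\tfrac12E\|(\mathsf H_{\mathbf h}-\mathsf H_{\mathbf g})X\|^2+D(q_{\mathbf h}\|q_{\mathbf g}).$$
The middle term is at most $c_0\sum|g_t-h_t|^2$ in size. Since $\sqrt{TNV}\le N/T+T^2V$, (4) follows. ∎

For $\lambda,L>0$ write $\theta_k=\lambda(\pi k/L)^2$.

**Lemma 4.** (a) With $K$ ranging over finite-rank operators on $\mathcal L$ with $0\preceq K\prec1$,

$$W(\Phi)=\max_K\tfrac12\big[\operatorname{tr}K(1+A_\Phi)+\ln\det(1-K)\big]. \tag{6}$$

The maximum is attained at $K_\Phi=1-(1+(A_\Phi)_+)^{-1}$. If $\varphi$ is in the range of $K_\Phi$ or of $\Gamma$, then $\varphi$ and $\varphi/a$ are symbols in $\mathcal L$.

(b) The function $\psi$ is finite and convex on a neighbourhood of $[0,\infty)$, and its defining maximum is attained, say at $\Phi(\theta)$. Moreover, $\psi(\theta)=0$ if and only if $J\preceq M+\theta$.

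(c) As $L\to\infty$, both $L^{-1}\sum_k\psi(\theta_k)$ and $L^{-1}\sum_k\theta_k\operatorname{tr}\Phi(\theta_k)$ tend to $\Psi/\sqrt\lambda$.

*Proof.* (a) The function
$$g(x)=x_+-\ln(1+x_+)=\max_{0\le\kappa<1}\big[\kappa(1+x)+\ln(1-\kappa)\big]$$
is convex and nonnegative. If $\varphi_i$ are orthonormal eigenvectors of $K$, the bracket in (6) is at most $\sum g(\langle\varphi_i,A_\Phi\varphi_i\rangle)\le\operatorname{tr}g(A_\Phi)=2W(\Phi)$. Equality holds at $K_\Phi$.

An eigenfunction with eigenvalue $\sigma>0$ has the form $(\sigma+a^2)^{-1}\Gamma v$. The set $\{S>0\}$ is a finite union of intervals. On it, $\Gamma v/a=\sqrt2\operatorname{Re}(\hat v/H)$ and $|H|^2>1/\nu$. This proves the claim about symbols.

(b) The Hessian of $I(S,\cdot)$ along the boundary of $\mathcal F$ at $h^\circ$ is $M-\Gamma^*\Gamma$. It is positive definite by regularity. Since $W(\Phi)\le\frac12\operatorname{tr}\Gamma^*\Gamma\Phi$, the continuous objective tends to $-\infty$ as $\Phi$ grows, for $\theta$ near $[0,\infty)$. It is affine in $\theta$, so $\psi$ is convex.

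Next, $\Gamma^*\Gamma\preceq J$, because $2s\le(1+s)^2$. Monotonicity of eigenvalues gives
$$0\le 2W(\Phi)\le\operatorname{tr}J\Phi-\ln\det(1+J\Phi).$$
Thus the objective is at most $\frac12\operatorname{tr}(J-M-\theta)\Phi$, and agrees with this to first order at $\Phi=0$. The criterion follows.

(c) The number $-\frac12\operatorname{tr}\Phi(\theta)$ is a subgradient of $\psi$. So $\operatorname{tr}\Phi(\theta)$ is bounded and monotone on $[0,\infty)$, and vanishes for large $\theta$. The two Riemann sums therefore converge to $\pi^{-1}\int_0^\infty\psi(\lambda f^2)\,df$ and $-\pi^{-1}\int_0^\infty2\lambda f^2\psi'(\lambda f^2)\,df$. Integration by parts shows that both equal $\Psi/\sqrt\lambda$. ∎

We next introduce statistics for the short-time spectra. Let $e_k$ be finitely many continuous orthonormal functions on $[0,1]$. Put $\tilde Y=\Sigma^{-1/2}Y$ and $\tilde X=\mathsf S^{-1/2}X$, using the pseudo-inverse. For symbols $\varphi\in\mathcal L$ and $v\in\mathcal V$, define

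$$\eta_k(\varphi)=\frac{\tilde X^T\mathsf D[e_k]\mathsf C[\varphi]\tilde X-\text{mean}}{\sqrt{2N}},\qquad
\zeta_k(\varphi)=\frac{\tilde Y^T\mathsf D[e_k]\mathsf C[\varphi]\tilde Y-\text{mean}}{\sqrt{2N}},$$

$$\xi_k\cdot v=N^{-1/2}(Y-\mathsf HX)^T\mathsf D[e_k]\mathsf C[\hat v]X .$$

The means are taken under the reference law.

The *limit experiment* is a centred Gaussian triple $(\eta,\xi,\zeta)$. Here $\eta$ is white noise on $\mathcal L$, and $\zeta=a\eta+\zeta'$. The pair $(\xi,\zeta')$ is independent of $\eta$, with
$$\operatorname{Cov}\xi=J,\qquad\operatorname{Cov}\zeta'=1-a^2,\qquad\operatorname{Cov}(\xi\cdot v,\zeta'(\varphi))=\langle\Gamma v,\varphi\rangle .$$
Thus $\zeta$ is also white. We again write $E_0$ for expectation.

**Lemma 5.** Under the reference law, the triples $(\eta_k,\xi_k,\zeta_k)$ converge in finite-dimensional distributions to independent copies of the limit experiment.

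Let $F$ be a bounded continuous function of finitely many coordinates of the $\eta_k$ and $\xi_k$. Let $\bar F(\zeta)$ be its conditional expectation given the $\zeta_k$ in the limit. Then $E_0[F|Y]-\bar F(\zeta)\to0$ in probability.

*Proof.* All the statistics are centred quadratic forms in a standard Gaussian vector, with matrices of norm $O(N^{-1/2})$. Lemma 1(a) gives the stated covariances, because the cross-spectrum of $\tilde X$ and $\tilde Y$ has squared modulus $a$, and $\xi_k$ is odd in $Z$. Apply Lemma 1(b).

We have $E_0[X|Y]=\mathsf S\mathsf H^T\Sigma^{-1}Y$ and $E_0[Z|Y]=\Sigma^{-1}Y$, with Gaussian residuals independent of $Y$. Substitution and Lemma 1(a) give, in mean square,
$$E_0[\eta_k(\varphi)|Y]=\zeta_k(a\varphi)+o(1),\qquad E_0[\xi_k\cdot v|Y]=\zeta_k(\Gamma v)+o(1).$$
Given $Y$, the remaining part of each statistic is a linear plus a centred quadratic form in the residuals. Its conditional covariances are constants plus quadratic forms in $Y$ of variance $O(1/N)$. They therefore converge in probability to the conditional covariances of the limit experiment. Apply Lemma 1(b) conditionally. ∎

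For a density $w(\eta)$ and $u\in\mathcal V$, let $E_{w,u}$ denote the limit experiment tilted by $w(\eta)\exp(u\cdot\xi-\frac12u^TJu)$. The second factor shifts $\xi$ by $Ju$ and $\zeta'$ by $\Gamma u$.

**Lemma 6.** Let $\theta\ge0$ and $\gamma>0$. There are a bounded, continuous, even, positive density $w$, depending on finitely many coordinates $\eta(\varphi)$ with $\varphi$ a symbol, and a function $\Lambda(\xi)$ whose logarithm is a constant plus a nonnegative quadratic form, such that for all $u\in\mathcal V$

$$E_{w,u}\ln\frac{\Lambda(\xi)}{E_0[w\Lambda|\zeta]}+\tfrac12u^T(M+\theta-J)u\ge-\psi(\theta)-\gamma. \tag{7}$$

Moreover, $\ln E_0[w\Lambda|\zeta]$ is bounded above by a quadratic function of finitely many coordinates of $\zeta$.

*Proof.* Choose $\theta'<\theta$ with $\psi(\theta')\le\psi(\theta)+\gamma/2$. Put $\Phi=\Phi(\theta')$ and $K=K_\Phi$. By (6), $\Phi$ also maximises the smooth objective obtained by holding $K$ fixed. Hence

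$$G:=J(1+\Phi J)^{-1}+\Gamma^*K\Gamma-M-\theta'\preceq0,\qquad\operatorname{tr}G\Phi=0. \tag{8}$$

Let $\Lambda$ be the average of $\exp(u\cdot\xi-\frac12u^TJu)$ over $u\sim\mathcal N(0,\Phi)$:
$$\ln\Lambda(\xi)=\tfrac12\xi^T\Phi(1+J\Phi)^{-1}\xi-\tfrac12\ln\det(1+J\Phi).$$
We aim to give $\eta$ the covariance
$$\Theta=1+a^{-1}\big[(A_\Phi)_+-\Gamma\Phi\Gamma^*\big]a^{-1}.$$
By Lemma 4(a), $\Theta-1$ has finite rank and its range consists of symbols. Also $\Theta\succeq0$, because $a$ has dense range and

$$a\Theta a=(a^2-\Gamma\Phi\Gamma^*)_+ . \tag{9}$$

Suppose first that $\Theta$ is invertible. Let $w$ be the corresponding Gaussian density, ignoring boundedness for the moment. Under the law with density $w\Lambda$, the covariance of $\zeta$ is
$$a\Theta a+1-a^2+\Gamma\Phi\Gamma^*=1+(A_\Phi)_+ .$$
Therefore
$$\ln E_0[w\Lambda|\zeta]=\tfrac12\langle\zeta,K\zeta\rangle+\tfrac12\ln\det(1-K).$$

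With $\theta'$ in place of $\theta$, the left side of (7) is now $c-\frac12u^TGu$ for a constant $c$. Average over $u\sim\mathcal N(0,\Phi)$. The mean of $\ln\Lambda$ is $\frac12[\operatorname{tr}J\Phi-\ln\det(1+J\Phi)]$, and that of $\ln E_0[w\Lambda|\zeta]$ is $W(\Phi)$. The average is thus $-\psi(\theta')$. By (8), $c=-\psi(\theta')$. So the left side of (7) is at least
$$-\psi(\theta')+\tfrac12(\theta-\theta')|u|^2 .$$

If $\Theta$ is singular, use $(1-t)\Theta+t$ with small $t>0$. The covariance of $\zeta$ differs from the identity on a fixed finite-dimensional space and tends to the invertible operator $1+(A_\Phi)_+$. The constant and the quadratic coefficient therefore tend to the values just computed. The term $\frac12(\theta-\theta')|u|^2$ absorbs the change in the coefficient.

Finally, replace $w$ by a normalised $\min(w,\rho)$. As $\rho\to\infty$, the new density is at most $(1+o(1))w$, so the same bound holds for $E_0[w\Lambda|\zeta]$. The variable $\eta$ stays centred and independent of $(\xi,\zeta')$, and its covariance converges. Hence the lower bound changes by $o(1)$, uniformly in $u$. ∎

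Both block bounds rest on one identity. Put $\Delta=\mathsf H_{\mathbf h}-\mathsf H$ and $\chi=(1/\nu-|H|^2)_+$. Water-filling gives $|H|^2/(1+s)=1/\nu-\chi$ and $a=S/\nu$. The formula for Gaussian relative entropy then yields

$$D(p_{\mathbf h}(\cdot|x)\|q_\circ)=NC_0+c_N+\frac{\|x\|^2-NP}{2\nu}-\tfrac12x^T\mathsf C[\chi]x+x^T\big(\mathsf H^T\Sigma^{-1}\Delta+\tfrac12\Delta^T\Sigma^{-1}\Delta\big)x. \tag{10}$$

The term $c_N$ comes from Riemann sums of Lipschitz functions, so $|c_N|\le c_0$. In the same way,

$$\operatorname{tr}(\mathsf H^T\Sigma^{-1}\Delta\mathsf S)=\sum_t\big(d+O(1/N)\big)\cdot(h_t-h^\circ). \tag{11}$$

**Lemma 7.** Fix $\lambda,L>0$. For all large $N$ there are $\mu$ and $r$ as in Lemma 2, with

$$N'\le N+c_0,\qquad\alpha=NC_0-\sum_{k\ge0}\psi(\theta_k)-c_0,\qquad\beta=\frac{\lambda N^2}{2L^2}.$$

*Proof.* Take $e_0=1$ and $e_k(\tau)=\sqrt2\cos\pi k\tau$. Choose $m\ge1$ with $J\preceq M+\theta_k$ for $k\ge m$. Apply Lemma 6 to each $k<m$, with $\theta=\theta_k$ and $\gamma=1/m$. Let $w$ and $\Lambda$ be the products of the resulting functions.

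*The input.* Put $\eta_*=N^{-1/2}(\|X\|^2-\operatorname{tr}\mathsf S)$. By Lemma 1 and the evenness of $w$, $E_0[w\eta_*]\to0$, while $E_0[w\eta_*\tanh\eta_*]$ has a positive limit. So there are $t_N\to0$ and $z_N\to1$ for which
$$w_N=z_N\,w(\eta)\,(1+t_N\tanh\eta_*)$$
is a probability density with $E_0[w_N\eta_*]=0$. Let $\mu=w_N\mu_0$, and let $\bar w$ bound the $w_N$.

Then $E_\mu\|X\|^2=\operatorname{tr}\mathsf S$. By Lemma 1(b), each of the last $l$ input symbols is asymptotically independent of $\eta$ under $\mu_0$. Its power under $\mu$ therefore tends to $P$. This permits $N'\le N+c_0$.

*Large drifts.* Define the size of a path by
$$\Omega=\sum_t|h_t-h^\circ|^2+N^2V(\mathbf h).$$
Cauchy–Schwarz gives $\sqrt N\max_t|h_t-h^\circ|\le2\sqrt\Omega$. In Lemma 3, take $T$ to be a fixed fraction of $N$, so small that the coefficient of $V$ in (4) is at most $\beta/2$. Put
$$r_2=\bar w^{-1}\sum_{\mathbf g}\pi(\mathbf g)\,p_{\mathbf g}/q_{\mathbf g}.$$
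Then $E_\mu r_2(X,y)\le1$.

We must transfer (4) from $\mu_0$ to $\mu$. Given $X$, the mean of $\ln(p_{\mathbf g}/q_{\mathbf g})$ is a constant plus $\frac12X^TAX$, where
$$A=\mathsf H_{\mathbf h}^T(1+\mathsf H_{\mathbf g}\mathsf S\mathsf H_{\mathbf g}^T)^{-1}\mathsf H_{\mathbf h}-(\mathsf H_{\mathbf h}-\mathsf H_{\mathbf g})^T(\mathsf H_{\mathbf h}-\mathsf H_{\mathbf g}).$$
The matrix $A-\mathsf H^T\Sigma^{-1}\mathsf H$ has Hilbert–Schmidt norm $O(1+\sqrt\Omega)$. Its quadratic form has standard deviation of that order under $\mu_0$. Since $w_N\le\bar w$, its mean changes by $O(1+\sqrt\Omega)$. The mean of $X^T\mathsf H^T\Sigma^{-1}\mathsf HX=\|X\|^2/\nu$ does not change.

Let $\iota_{\mathbf h}$ be the logarithm of the $\mathbf g$-term of $r_2/2$. By (4) and regularity,
$$E\iota_{\mathbf h}+\beta V(\mathbf h)\ge NC_0+c'\Omega-c(1+\sqrt\Omega),$$
with $c'>0$ and $c$ independent of $N$. This exceeds $NC_0$ when $\Omega$ is larger than some constant $\Omega_0$.

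*Small drifts.* For a constant $\rho$, put $\Lambda_\rho=\min(\Lambda,\rho)$ and
$$r_1=\frac{p_\circ(Y|X)}{q_\circ(Y)}\cdot\frac{\Lambda_\rho(\xi)}{E_0[w_N\Lambda_\rho|Y]+1/\rho}.$$
Again $E_\mu r_1(X,y)\le1$. The logarithm of the second factor is bounded uniformly in $N$.

In the limit experiment that logarithm is at least $\ln\Lambda_\rho-\ln(E_0[w\Lambda|\zeta]+1/\rho)$. The mean of this expression is continuous in $(u_k)_{k<m}$. As $\rho\to\infty$, it increases to the sum of the means in (7). By compactness we can fix $\rho$ so that the sum of the inequalities (7) still holds, with a further loss of $1$, whenever $\sum_{k<m}|u_k|^2\le\Omega_0$.

We claim that for large $N$, every path with $\Omega\le\Omega_0$ satisfies

$$E\ln r_1+\beta V(\mathbf h)\ge NC_0-\sum_k\psi(\theta_k)-c_0. \tag{12}$$

It suffices to check the lower limit along a subsequence of an arbitrary sequence of such paths. Interpolate the values $\sqrt N(h_t-h^\circ)$ linearly at the points $t/N$, keeping the function constant on $[0,1/N]$. The squared derivative has integral $N^2V(\mathbf h)$. So a subsequence converges uniformly to some $u=\sum_ku_ke_k$, with $\sum|u_k|^2\le\Omega_0$ and

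$$\liminf\beta V(\mathbf h)\ge\tfrac12\sum_k\theta_k|u_k|^2. \tag{13}$$

The mean of $\ln(p_\circ/q_\circ)$ is the mean of (10) minus $\frac12E\|\Delta X\|^2$. Under $\mu$ the $\chi$-term vanishes, and the energy term is bounded by $c_0$. The terms quadratic in $\Delta$ have vanishing variance, and their means converge by Lemma 1(a). Under $\mu_0$, the centred term linear in $\Delta$ is asymptotically Gaussian, jointly with $\eta$. Since $w$ is even, its mean under $\mu$ tends to zero. By (11),

$$E\ln\frac{p_\circ}{q_\circ}\ge NC_0-c_0+\sum_td\cdot(h_t-h^\circ)-\tfrac12\sum_k\int aS|\hat u_k|^2-o(1).$$

Condition 2 of regularity gives $d\cdot u\ge0$. If $d\cdot u$ is not identically zero, the sum over $t$ grows like $\sqrt N$, and (12) follows. Otherwise $u$ takes values in $\mathcal V$. Condition 2 then gives

$$E\ln\frac{p_\circ}{q_\circ}\ge NC_0-c_0+\tfrac12\sum_ku_k^T(M-J)u_k-o(1). \tag{14}$$

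The density of $\mu p_{\mathbf h}$ with respect to the reference law is
$$w_N\exp\big((Y-\mathsf HX)^T\Delta X-\tfrac12\|\Delta X\|^2\big).$$
By Lemma 1 it converges, jointly with our statistics, to $w\exp\sum_k(u_k\cdot\xi_k-\frac12u_k^TJu_k)$, which has mean one. By Le Cam's lemma and Lemma 5, the mean logarithm of the second factor of $r_1$ converges to its value in the limit experiment.

Add this limit to (13) and (14). By (7), the modes $k<m$ contribute at least $-\sum_k\psi(\theta_k)-2$. Each remaining mode contributes $\frac12u_k^T(M+\theta_k-J)u_k\ge0$. This proves (12).

Take $r=(r_1+r_2)/2$, with $\iota_{\mathbf h}=\ln(r_1/2)$ when $\Omega\le\Omega_0$. For fixed $N$, every $\iota_{\mathbf h}$ is a quadratic polynomial with bounded coefficients plus a bounded function. Its variance is therefore bounded uniformly in the path. ∎

For the converse take $e_k(\tau)=\sqrt2\sin\pi k\tau$, $k\ge1$. Given finitely many $u_k\in\mathcal V$, define

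$$v_t=N^{-1/2}\sum_ku_ke_k(t/N),\qquad h_t=h^\circ+v_t+b(v_t)\,d/|d|^2. \tag{15}$$

If the $u_k$ are bounded and $N$ is large, this path lies in $\mathcal F$. It equals $h^\circ$ at $t=0$ and $t=N$.

**Lemma 8.** Fix $\lambda,L>0$ and put $\Phi_k=\Phi(\theta_k)$. There are independent, symmetric, bounded $u_k$, with $E|u_k|^2\le\operatorname{tr}\Phi_k$, for which the following holds. For all large $N$ and every input $X$ of finite mean energy, independent of the $u_k$, the cyclic channel with the random path (15) satisfies

$$I(X;Y)-NC_0-\frac{E\|X\|^2-NP}{2\nu}\le c_0-\sum_{k\ge1}\Big[\psi(\theta_k)+\tfrac12\theta_k\operatorname{tr}\Phi_k\Big]. \tag{16}$$

*Proof.* Only finitely many $\Phi_k$ are nonzero. Let $u_k$ be $\mathcal N(0,\Phi_k)$ conditioned on a large ball, and let $\Phi_k'$ be its covariance. Write $u=(u_k)$ and $K_k=K_{\Phi_k}$.

Consider any sequence of inputs for which the left side of (16) is bounded below. It suffices to bound the upper limit along a subsequence. We use

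$$I(X;Y)=E\,D(p_{\mathbf h}(\cdot|X)\|q_\circ)-I(u;Y|X)-D(P_Y\|q_\circ). \tag{17}$$

*Good inputs have the right local spectrum.* Put
$$\mathcal D=D(P_Y\|q_\circ)+\tfrac12EX^T\mathsf C[\chi]X .$$
We have $\|\Delta\|=O(N^{-1/2})$ and, by symmetry, $\|E\Delta\|=O(1/N)$. So (10) and (17) give $\mathcal D\le c+cE\|X\|^2/N$.

The variational inequality, applied to a small multiple of $\|Y\|^2$, gives $D(P_Y\|q_\circ)\ge c'E\|Y\|^2-cN$. Since $|H|^2+\chi\ge1/\nu$, it follows that $\mathcal D\ge c''E\|X\|^2-cN$ for large $N$, with $c''>0$. Hence $E\|X\|^2=O(N)$ and $\mathcal D=O(1)$.

Let $A$ be any deterministic matrix of bounded norm. Under $q_\circ$, the variable $N^{-1/2}|Y^TAY-\operatorname{tr}A\Sigma|$ has a bounded exponential moment for large $N$. Its mean under $P_Y$ is therefore bounded. Expanding $Y=\mathsf HX+\Delta X+Z$ gives
$$E\big|X^T\mathsf H^TA\mathsf HX-\operatorname{tr}A\mathsf H\mathsf S\mathsf H^T\big|=O(\sqrt N).$$
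On the frequencies where $|H|^2\ge1/(2\nu)$, $\mathsf H$ has a bounded inverse. On the others, $S=0$ and $\chi\ge1/(2\nu)$, so $X$ has mean energy $O(1)$ there. Consequently

$$E\big|X^TAX-\operatorname{tr}A\mathsf S\big|=O(\sqrt N)\qquad\text{whenever }\|A\|=O(1). \tag{18}$$

*The first term of (17).* By (18), (11) and Lemma 1(a), the mean of the last term of (10) tends to $\frac12\sum_k\operatorname{tr}M\Phi_k'$.

*The second term.* Given $(X,u)$, the $\xi_k$ are Gaussian. By (18), their means tend to $Ju_k$, their covariances to $J$, and their cross-covariances to zero. Also $I(u;Y|X)=I(u;X,Y)\ge I(u;\xi)$. Lower semicontinuity gives
$$\liminf I(u;Y|X)\ge\sum_kI(u_k;Ju_k+J^{1/2}G),$$
where $G$ is an independent standard Gaussian vector.

*The third term.* Let $\varphi$ be in the range of $K_k$, and let $A$ be the symmetric part of $\Sigma^{-1/2}\mathsf D[e_k]\mathsf C[\varphi]\Sigma^{-1/2}$. Up to a term bounded in probability,
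$$\sqrt{2N}\,\zeta_k(\varphi)=\big[X^T\mathsf H^TA\mathsf HX-\operatorname{tr}A\mathsf H\mathsf S\mathsf H^T\big]+2X^T\mathsf H^TA\Delta X+\big[2Z^TA\mathsf HX+Z^TAZ-\operatorname{tr}A\big].$$

Divide by $\sqrt{2N}$ and use (18) and Lemma 1. The first part depends on $X$ alone and is tight. The second tends to $\langle\Gamma u_k,\varphi\rangle$. Given $(X,u)$, the third is asymptotically Gaussian with variance
$$\int\varphi^2\frac{2s+1}{(1+s)^2}=\int(1-a^2)\varphi^2 .$$
These statements hold jointly in $k$ and $\varphi$. Along a subsequence, therefore,

$$\zeta_k\Rightarrow\zeta_k^X+\Gamma u_k+\zeta_k', \tag{19}$$

where the three families on the right are mutually independent.

Under $q_\circ$ the limit is white noise. Apply data processing and lower semicontinuity. Then apply the variational inequality to the limit laws, with the function $\frac12\sum_k\langle\zeta_k,K_k\zeta_k\rangle$. Since $\Gamma u_k+\zeta_k'$ is centred and $K_k\succeq0$, the independent summand $\zeta_k^X$ can only increase the mean of this function. Thus
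$$\liminf D(P_Y\|q_\circ)\ge\tfrac12\sum_k\big[\operatorname{tr}K_k(1+A_{\Phi_k'})+\ln\det(1-K_k)\big].$$

Finally let the conditioning ball grow. Then $\Phi_k'\to\Phi_k$, and the last bound tends to $\sum_kW(\Phi_k)$. The lower limit of $I(u_k;Ju_k+J^{1/2}G)$ is at least $\frac12\ln\det(1+J\Phi_k)$. By the definition of $\psi$,
$$\tfrac12\ln\det(1+J\Phi_k)-\tfrac12\operatorname{tr}M\Phi_k+W(\Phi_k)=\psi(\theta_k)+\tfrac12\theta_k\operatorname{tr}\Phi_k .$$
Fix the ball so large that the total error is below $1$. This choice does not depend on the inputs, and (16) follows. ∎

We can now state and prove the theorems.

**Theorem 1.** For every compact $\mathcal F$ there is a constant $c_0$ such that, for all $\varepsilon>0$,
$$C_0-c_0\varepsilon^{2/3}\le C(\mathcal F,\varepsilon)\le C_0 .$$

*Proof.* By the minimax theorem, $C_0=\sup_SE\,I(S,h)$ for a random $h$ with a least favourable law on $\mathcal F$. Constant paths are admissible. Fano's inequality averaged over this law, with the Gaussian entropy bound at each frequency, gives the usual compound converse $C(\mathcal F,\varepsilon)\le C_0$ (cf. [2]).

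For the lower bound assume $C_0>0$, so that $0\notin\mathcal F$. Wherever it is positive, the spectrum maximising $E\,I(S,h)$ solves
$$E\,\frac{|\hat h|^2}{1+S|\hat h|^2}=\frac1\nu$$
for a constant $\nu$. The left side has a bounded derivative in $\omega$. By Jensen's inequality, its derivative in $S$ is at most $-\nu^{-2}$ at the solution. So $S$ is Lipschitz.

Any sequence of spectra approaching the supremum in the definition of $C_0$ also approaches the maximum of the strictly concave functional $E\,I(\cdot,h)$. It therefore converges to $S$ in measure. The power bound makes the logarithms uniformly integrable, so $\min_{\mathcal F}I(S,h)=C_0$.

Apply Lemma 2 with $\mu=\mu_0$ and $r=\sum\pi(\mathbf g)p_{\mathbf g}/q_{\mathbf g}$. By Lemma 3 we may take $\alpha=NC_0-c_0(N/T+\sqrt N)$, $\beta=c_0T^2$ and $N'\le N+c_0$. Put $T=\lceil\varepsilon^{-2/3}\rceil$ and let $N\to\infty$. This proves the bound for small $\varepsilon$. Enlarging $c_0$ covers the rest. ∎

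**Theorem 2.** If $\mathcal F$ is regular, then as $\varepsilon\to0$,
$$C(\mathcal F,\varepsilon)=C_0-\tfrac32(\Psi\varepsilon)^{2/3}+o(\varepsilon^{2/3}),$$
with $\Psi$ given by (3). Moreover, $\Psi=0$ if and only if $J\preceq M$.

*Proof.* The last claim follows from Lemma 4(b). Throughout, put $N=\lceil L\varepsilon^{-2/3}\rceil$.

*Achievability.* Lemmas 2 and 7 give
$$\limsup_{\varepsilon\to0}\frac{C_0-C(\mathcal F,\varepsilon)}{\varepsilon^{2/3}}\le\frac1L\Big(\sum_k\psi(\theta_k)+c_0\Big)+\frac\lambda2 .$$
As $L\to\infty$, the right side tends to $\Psi/\sqrt\lambda+\lambda/2$. Its infimum over $\lambda$ is $\frac32\Psi^{2/3}$.

*Converse.* If $\Psi=0$, use Theorem 1. Otherwise fix $\lambda>\Psi^{2/3}$ and a large $L$. Let $X^n$ be a uniformly chosen codeword of a reliable code.

Cut time into blocks of length $N$, and call the first $l$ positions of each block *edges*. By averaging over the $N$ offsets, we can choose the cuts so that
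$$\sum_{t\text{ an edge}}\ \sum_{j=0}^lEX_{t-j}^2\le c_0n/N .$$
On the complete blocks use independent copies of the path in Lemma 8. Elsewhere use $h^\circ$.

As $N\to\infty$, the mean contribution of one block to $V$ is at most
$$(1+o(1))\,N^{-2}\sum_k(\pi k)^2\operatorname{tr}\Phi_k .$$
By Lemma 4(c), the sum divided by $L^3$ tends to $\Psi\lambda^{-3/2}<1$ as $L\to\infty$. Also $L^3\le N^3\varepsilon^2$. So, for large $L$ and small $\varepsilon$, the mean contribution is strictly below $N\varepsilon^2$. By the law of large numbers, the random path is admissible with probability tending to one. Fano's inequality gives $nR\le I(X^n;Y^n)+o(n)$.

The non-edge outputs of a complete block coincide with outputs of the cyclic channel. Given the input, they are independent between blocks, and each group depends only on its own block's input. Their information about $X^n$ is thus at most the sum of the cyclic mutual informations.

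By the Gaussian entropy bound and Jensen's inequality, the edges add at most $c_0n/N$, and the incomplete blocks add $o(n)$. Sum (16) over the blocks and use the power constraint. This gives
$$R\le C_0-\frac1N\Big(\sum_{k\ge1}\big[\psi(\theta_k)+\tfrac12\theta_k\operatorname{tr}\Phi_k\big]-c_0\Big).$$
Let $\varepsilon\to0$ and then $L\to\infty$. By Lemma 4(c), the lower limit of $\varepsilon^{-2/3}(C_0-C(\mathcal F,\varepsilon))$ is at least $\frac32\Psi/\sqrt\lambda$. Let $\lambda\downarrow\Psi^{2/3}$. ∎

Let $W_G$, $\psi_G$ and $\Psi_G$ be defined as in Definition 3, with $\Gamma\Phi\Gamma^*$ in place of $A_\Phi$.

**Theorem 3.** Let $\mathcal F$ be regular. Draw the codewords independently from the stationary Gaussian process with the water-filling spectrum $S$. For any decoder, the error probability averaged over the codebook can vanish uniformly over admissible paths only if
$$R\le C_0-\tfrac32(\Psi_G\varepsilon)^{2/3}+o(\varepsilon^{2/3}).$$
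If $\Psi>0$ and $\Gamma$ is injective, then $\Psi_G>\Psi$.

*Proof.* Lemma 4 holds for the new quantities with the same proof. Fano's inequality again gives $nR\le I(X^n;Y^n)+o(n)$, now with Gaussian $X^n$.

The Toeplitz covariance of one input block differs from $\mathsf S$ by $o(\sqrt N)$ in Hilbert–Schmidt norm. By Lemma 1, the term $\zeta_k^X$ in (19) is then Gaussian with covariance $a^2$. The limit of $\zeta_k$ has covariance $1+\Gamma\Phi_k'\Gamma^*$. So Lemma 8 and the converse above hold with $W_G$ in place of $W$.

By monotonicity of eigenvalues, $W_G\ge W$. The inequality is strict when $\Gamma\Phi\Gamma^*\ne0$, because subtracting $a^2$ lowers or removes the largest positive eigenvalue. Wherever $\psi(\theta)>0$, the maximiser is nonzero. If $\Gamma$ is injective, it follows that $\psi_G(\theta)>\psi(\theta)$ there. ∎

## IV. Numerical Result

Consider a direct path of gain at least one, followed by $l$ unknown echoes:
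$$\mathcal F=\{h:\ h_0\ge1,\ |h|\le\rho\},\qquad\rho>1.$$
In this section $h_0$ denotes the first tap. Take $h^\circ=(1,0,\dots,0)$. Then $S=P$ and $a=P/(1+P)$.

Jensen's inequality and Jensen's formula give
$$I(P,h)\ge\tfrac12\ln\Big(1+P\exp\int\ln|\hat h|^2\Big)\ge\tfrac12\ln(1+Ph_0^2).$$
The value $\frac12\ln(1+P)$ is attained in $\mathcal F$ only if $|\hat h|\equiv1$, which forces $h=h^\circ$.

The space $\mathcal V$ consists of the echoes. On it, $J=P$ and $M=a$ are multiples of the identity. The map $\Gamma$ sends the $j$th unit vector to $a\sqrt2\cos j\omega$, so it is $a$ times an isometry. Thus $I(P,\cdot)$ has positive derivative $a$ into $\mathcal F$ and positive Hessian $a-a^2$ along the boundary. With compactness, this shows that $\mathcal F$ is regular.

The objective in Definition 3 is now a sum over the eigenvalues $\phi$ of $\Phi$. An eigenvalue contributes to $W$ only if $\phi>1$. At $\phi=1+t$ with $t>0$, twice the derivative of its summand is
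$$-\frac{a^2t}{1+at}+\frac{a^4t}{1+a^2t}-\theta<0 .$$
The maximum is therefore at $\phi=\big(\frac1{a+\theta}-\frac1P\big)_+\le1$. This gives
$$\psi(\theta)=\frac l2\Big[\ln\frac P{a+\theta}-1+\frac{a+\theta}P\Big]\quad\text{for }0\le\theta\le aP,$$
and $\psi(\theta)=0$ for larger $\theta$. Integration yields

$$\Psi=\frac l\pi\sqrt{\frac P{1+P}}\left[\frac{(3+2P)\sqrt P}{3(1+P)}-\arctan\sqrt P\right].$$

This is positive for every $P$, so the exponent in Theorem 1 cannot be improved. For one echo the values, in nats, are as follows.

| $P$ | $C_0$ | $\Psi$ | Leading loss |
|---|---|---|---|
| 1 | 0.347 | 0.0108 | $0.073\,\varepsilon^{2/3}$ |
| 10 | 1.199 | 0.285 | $0.650\,\varepsilon^{2/3}$ |
| 100 | 2.308 | 1.656 | $2.10\,\varepsilon^{2/3}$ |

With $l$ echoes the leading loss is multiplied by $l^{2/3}$. Since $\Gamma$ is injective, Theorem 3 shows that i.i.d. Gaussian codebooks of power $P$ have a strictly larger leading loss, for every $P$ and $l$.

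## V. Discussion

The loss in (2) is a price of blindness. By (5), the mutual information available to a receiver that knows the path is at least $C_0-O(\varepsilon)$ per symbol.

Each term of $\psi$ has a meaning. The matrix $\Phi$ is the power of the drift at one Doppler frequency. The log-determinant is the information spent on learning it. The term with $M$ measures what the link gains when the channel leaves its worst point. The term $W$ is the output entropy lost because the drift modulates the output spectrum. Equation (9) is the water-filling that minimises this last loss.

Whether drift costs anything at order $\varepsilon^{2/3}$ is decided by curvature. For a regular set, $\Psi=0$ exactly when
$$v^T\nabla^2b(0)v\ge\int aS|\hat v|^2\qquad\text{for all }v\in\mathcal V.$$

For sets with several worst channels, or a degenerate one, we have proved only the bound of Theorem 1. Unknown noise variance and memory growing with $n$, both considered in [1] for fixed taps, are not treated here. No claim is made about decoding complexity.
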